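# Solution existence for robust optimization problems with affine uncertainty: scenario reduction and Frank–Wolfe theorems at generic uncertainty levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust optimization problems whose uncertain parameters enter affinely and range over sets $rU_i$, where $r>0$ is the uncertainty level and each $U_i$ is a compact convex set containing the origin. We call such a set admissible if its support function attains its infimum on every affine subspace. Polytopes, and sets with the origin in their relative interior, are admissible. Suppose that the sets are admissible and that all data are semialgebraic or, more generally, definable. We prove that, at all but finitely many levels, the uncertainty sets can be replaced by circumscribed polytopes without changing the optimal value. No convexity, continuity or constraint qualification is required of the functions. Existence theorems for finitely many scenarios therefore pass to robust counterparts. For admissible sets that need not be definable, we prove that a finite optimal value is attained at all but finitely many levels in three classes: cubic programs with affine constraints and affine uncertain terms, rational mixed-integer quadratic programs of the same form, and convex polynomial programs. Admissibility is necessary for these conclusions, and the number of exceptional levels can be exponential in the dimension.

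**Keywords** Robust optimization · Solution existence · Frank–Wolfe theorem · O-minimal structure · Cubic programming · Mixed-integer programming

# 1 Introduction

There are two main ways to show that an optimization problem with a finite optimal value has an optimal solution. The first controls the behavior of the data at infinity, through coercivity, Palais–Smale conditions or tangency varieties [18, 19, 25]. The second uses only the form of the data. Its model is the theorem of Frank and Wolfe [16]: a quadratic function that is bounded below on a nonempty polyhedron attains its infimum there. This paper develops the second way for robust optimization.

Consider the uncertain problem

$$\min_x\{f_0(x,u_0)\mid x\in\Omega,\ f_i(x,u_i)\le 0,\ i=1,\dots,m\},\qquad f_i(x,u):=h_i(x)+\langle u,g_i(x)\rangle,\tag{U}$$

where $\Omega\subset\mathbb R^n$, $h_i:\mathbb R^n\to\mathbb R$ and $g_i:\mathbb R^n\to\mathbb R^{n_i}$ for $i=0,\dots,m$. For a tuple $Q=(Q_0,\dots,Q_m)$ of nonempty compact sets, its robust counterpart is

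$$\min_x\Big\{\max_{u\in Q_0}f_0(x,u)\ \Big|\ x\in\Omega,\ f_i(x,u)\le0\ \ \forall u\in Q_i,\ i=1,\dots,m\Big\}.\tag{P(Q)}$$

If the $Q_i$ are polytopes, only their vertices matter, and P(Q) has finitely many scenarios.

As is customary [6], we fix compact convex sets $U_i\ni0$, which give the shape of the uncertainty, and scale them by a *level* $r>0$. We write $(\mathrm P_r)$ for P(Q) with $Q_i=rU_i$, and $v(r)\in[-\infty,+\infty]$ for its optimal value. A certain constraint corresponds to $U_i=\{0\}$. A level $r$ is *exceptional* if $v(r)$ is finite and $(\mathrm P_r)$ has no optimal solution.

Without uncertainty, the Frank–Wolfe theorem extends to cubic objectives [3, 20], to one convex quadratic constraint [21], to convex polynomial programs [5] and to mixed-integer programs [4, 13, 23]. Beyond the classical degree ranges, testing attainment is NP-hard [1]. With uncertainty, the theorem fails even for linear programs. If $U_0$ is the unit disc and $f_0(x,u)=-x+u_1x+u_2$, the robust objective is $-x+r\sqrt{x^2+1}$, and the level $r=1$ is exceptional.

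Existence results for robust problems therefore carry additional hypotheses. Chuong and Jeyakumar [12] treat SOS-convex programs under a well-posedness condition. Hung, Chuong and Anh [18] ask when a nonsmooth and nonconvex robust problem has an optimal solution. Under constraint qualifications, they answer in terms of robust Palais–Smale and M-tameness conditions, and they leave open how such criteria can be verified. Their sufficient conditions force a sublevel set to be bounded.

In the example above, only one level is exceptional. We ask whether this reflects a general principle, including for nonconvex problems, and for which uncertainty sets. The answer involves the *admissible* sets of Definition 3.1. These include all polytopes and all sets with $0\in\operatorname{ri}U_i$.

1. For admissible sets and definable data, and for all but finitely many $r$, there are polytopes $Q_i\supset rU_i$ with $\inf\mathrm{P}(Q)=v(r)$ (Theorem 3.1). At these levels, $(\mathrm P_r)$ can fail to have a solution only if a problem with finitely many scenarios fails to have one.
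2. For arbitrary admissible sets, there are only finitely many exceptional levels if $\Omega=\mathbb R^n$, $h_0$ is cubic, and all other $h_i$ and all $g_i$ are affine. The same holds in mixed-integer variables if $h_0$ is quadratic and the data are rational. Convex polynomial programs have at most $n$ exceptional levels (Theorem 5.1).
3. If $U$ is not admissible, then for some robust linear problem with uncertainty set $U$ every level is exceptional (Theorem 5.2).

Several earlier works are related in spirit. Using monotonicity in a parameter to recover compactness is Struwe's idea [27]. Bolte, Hochart and Pauwels [8] prove a constraint qualification for all but finitely many diagonal perturbations of a definable program. Borwein and Moors [9] show that generic linear images of closed convex cones are closed, and Chan and Mar [11] study the stability of robust linear programs with respect to the uncertainty set. Polyhedral approximations, as in [7], are accurate up to a tolerance, whereas Theorem 3.1 preserves the value exactly. Non-polyhedral Frank–Wolfe sets are studied in [22]. To our knowledge, Theorems 3.1, 5.1 and 5.2 do not appear in this literature.

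Section 2 collects the tools that we need. Section 3 introduces admissible sets and proves the scenario reduction. Section 4 studies robust feasible sets and cubic polynomials at infinity. Section 5 contains the Frank–Wolfe theorems and the examples that delimit them. Section 6 concludes.

# 2 Preliminaries

We use the terminology of [26]. For $U\subset\mathbb R^n$, we write $\operatorname{cone}U$ for the convex cone generated by $U$, and $\sigma_U(y):=\sup_{u\in U}\langle u,y\rangle$. The recession cone of a closed convex set $C$ is $\operatorname{rec}C$. A convex set is *relatively open* if it is open in its affine hull. A subspace or polyhedron is *rational* if it has a linear description with rational coefficients. The derivative of $f$ in the direction $d$ is $\partial_df$.

Let $U\ni0$ be compact and convex. Then $\sigma_U$ is nonnegative, sublinear and Lipschitz. For every subspace $M$, the minimax theorem gives

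$$\inf_{w\in M}\sigma_U(y+w)=\sigma_{U\cap M^\perp}(y).\tag{2.1}$$

*Definable* means definable in a fixed o-minimal structure over the real field. Semialgebraic sets and maps are definable. So are all objects built from definable ones by first-order formulas, such as infima and limits.

**Lemma 2.1** (See [14, Chapters 3, 6 and 7]).

(i) A definable function of one variable has one-sided limits in $[-\infty,+\infty]$, and it is $C^1$ outside a finite set. A definable subset of $\mathbb R$ is a finite union of points and intervals.

(ii) A definable family of nonempty sets has a definable selection.

**Lemma 2.2** (See [24] and [22, Proposition 8]). If a closed convex cone $K$ is not polyhedral, there is an affine subspace $A$ with $A\cap K=\emptyset$ and $\operatorname{dist}(A,K)=0$.

**Lemma 2.3** (See [5]). If a convex polynomial $f$ is bounded above on a ray with direction $d$, then $\partial_df$ is a nonpositive constant.

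**Lemma 2.4** Let $P\subset\mathbb R^n$ be a nonempty polyhedron.

(i) [17] If a linear function $A$ is nonnegative on $P$ and $P_0:=P\cap\ker A$ is nonempty, there is $\kappa>0$ with $\operatorname{dist}(z,P_0)\le\kappa A(z)$ for all $z\in P$.

(ii) [15] A quadratic function that is bounded below on every ray in $P$ is bounded below on $P$.

(iii) [23] If $P$ is rational and meets $X:=\mathbb Z^p\times\mathbb R^{n-p}$, then $\operatorname{conv}(P\cap X)$ is a polyhedron with recession cone $\operatorname{rec}P$.

# 3 Scenario reduction in robust optimization

We first describe the uncertainty sets to which our results apply.

**Definition 3.1** A compact convex set $U\ni0$ is *admissible* if $\sigma_U$ attains its infimum on every nonempty affine subspace.

**Lemma 3.1**

(i) If $B$ is compact and convex with $0\in\operatorname{ri}B$, and $R\ni0$ is a polyhedron, then $B\cap R$ is admissible.

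(ii) If $U$ is admissible, then $\operatorname{cone}U$ is polyhedral.

(iii) Let $U$ be admissible, let $\sigma_U(e)=0$, and put $U':=U\cap e^\perp$. Then $U'$ is admissible, and for each $y$ we have $\sigma_U(y+te)=\sigma_{U'}(y)$ for all large $t$.

**Proof** (i) Let $U:=B\cap R$, and let $y+M$ be an affine subspace. By [26, Theorem 20.1], we can write $y=y_1+y_2+y_3$ with $y_3\in M$ and $\sigma_{U\cap M^\perp}(y)=\sigma_B(y_1)+\sigma_R(y_2)$. The right-hand side is at least $\sigma_U(y-y_3)$. By (2.1), $y-y_3$ minimizes $\sigma_U$ on $y+M$.

(ii) Put $T:=\operatorname{cone}U$. Its polar is $T^\circ=\{\sigma_U=0\}$. Let $0\ne u\in\operatorname{cl}T$. The hyperplane $\{y\mid\langle u,y\rangle=1\}$ misses $T^\circ$, so the minimum of $\sigma_U$ on it is positive. By (2.1), this minimum equals $\max\{s\mid su\in U\}$. Hence $u\in T$, and $T$ is closed.

If $T^\circ$ were not polyhedral, Lemma 2.2 would give an affine subspace on which $\sigma_U$ is positive and has infimum zero. So $T^\circ$ is polyhedral, and so is $T=T^{\circ\circ}$.

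(iii) Let $u^1,\dots,u^l$ generate $T$. Put $J:=\{j\mid\langle u^j,e\rangle=0\}$ and $M:=\{u^j\mid j\in J\}^\perp$. Since $\langle u^j,e\rangle<0$ for $j\notin J$, we have $U\cap M^\perp=U'$. By (2.1), there is $w\in M$ with $\sigma_U(y+w)=\sigma_{U'}(y)$. For large $t$, we have $\langle u^j,te-w\rangle\le0$ for all $j$. Thus

$$\sigma_{U'}(y)\le\sigma_U(y+te)\le\sigma_U(y+w)+\sigma_U(te-w)=\sigma_{U'}(y).$$

Finally, by (2.1), a minimizer of $\sigma_U$ on $A+M$ yields a minimizer of $\sigma_{U'}$ on the affine subspace $A$. □

Part (i) covers ellipsoids, norm balls, polytopes and intersections of balls with boxes. By part (ii), a disc with the origin on its boundary is not admissible.

**Lemma 3.2** Let $U$ be admissible and $0<r<r'$. There is a polytope $Q$ with $rU\subset Q\subset r'U$. It can be chosen rational if $\operatorname{cone}U$ is rational.

**Proof** Replacing $U$ by $r'U$, we may assume that $r<r'=1$. Let $u^1,\dots,u^l\in U$ generate $T:=\operatorname{cone}U$. For $u\in U$, consider the polytope $\operatorname{conv}\{0,u,u^1,\dots,u^l\}\subset U$. Its tangent cone at $ru$ contains $\pm u$ and all $u^j$, so it contains $T-ru$. Hence $T\cap B_u\subset U$ for some rational box $B_u$ with $ru\in\operatorname{int}B_u$. Finitely many of the sets $T\cap B_u$ cover $rU$, and we let $Q$ be the convex hull of their union. □

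The polytopes of Lemma 3.2 only give $v(r)\le\inf\mathrm P(Q)\le v(r')$. To obtain equality on the left, one polytope must keep an entire minimizing sequence feasible. The next lemma provides such a polytope when the sequence moves no faster than its slack decreases.

**Lemma 3.3** Let $U$ be admissible, and let $u^1,\dots,u^l$ generate $\operatorname{cone}U$. Let $\delta_k>0$, $\delta_k\to0$ and $\sigma_U(y_k)\le1-\delta_k$. Suppose that, for each $j$, either $\langle u^j,y_k\rangle\to-\infty$ or $\langle u^j,y_k\rangle=\omega_j+O(\delta_k)$ with $\omega_j\in\mathbb R$. Then there is a polyhedron $R$ with $U\subset R\subset\operatorname{cone}U$ such that $\sigma_R(y_k)\le1$ along a subsequence.

**Proof** Let $J$ be the set of indices of the second kind. Put $L:=\operatorname{span}\{u^j\mid j\in J\}$ and $\sigma:=\sigma_{U\cap L}$, and let $p_k$ be the orthogonal projection of $y_k$ onto $L$. The functionals $\langle u^j,\cdot\rangle$, $j\in J$, separate the points of $L$. Hence $p_k=p+\delta_k\xi_k$ with $p\in L$ and $\{\xi_k\}$ bounded. Passing to a subsequence, assume that $\xi_k\to\xi$.

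Since $\sigma(p_k)=\sigma(y_k)\le1-\delta_k$, we have $\sigma(p)\le1$ and

$$\sigma(p+\delta_k\xi)\le1-\delta_k+o(\delta_k).$$

So $\sigma(p+s\xi)<1$ for some $s>0$. Choose a cube $C$ in $L$, centered at $p+s\xi$, on which $\sigma\le1$. Then $\sigma\le1$ on the polytope $\Pi:=\operatorname{conv}(\{p\}\cup C)$. For large $k$,

$$p_k=\Big(1-\frac{\delta_k}{s}\Big)p+\frac{\delta_k}{s}(p+s\xi_k)\in\Pi.$$

By admissibility and (2.1), each vertex $q$ of $\Pi$ has a lift $\tilde q\in q+L^\perp$ with $\sigma_U(\tilde q)=\sigma(q)\le1$. Define

$$R:=\{u\in\operatorname{cone}U\mid\langle u,\tilde q\rangle\le1\text{ for all vertices }q\text{ of }\Pi\}.$$

This polyhedron contains $U$. Write $p_k$ as a convex combination of the vertices $q$, and let $\tilde p_k$ be the same combination of their lifts. Then $\{\tilde p_k\}$ is bounded and $y_k-\tilde p_k\in L^\perp$. Thus $\langle u^j,y_k-\tilde p_k\rangle$ vanishes for $j\in J$ and tends to $-\infty$ for $j\notin J$. For large $k$, it follows that $\langle u,y_k\rangle\le\langle u,\tilde p_k\rangle\le1$ for all $u\in R$. □

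We can now prove the first main result. The functions need not be continuous, and $\Omega$ need not be closed.

**Theorem 3.1** Let $\Omega$, $h_i$, $g_i$ and $U_i$ be definable, and let each $U_i$ be admissible. There is a finite set $E\subset(0,\infty)$ with the following property. For every $r\in(0,\infty)\setminus E$ and every $r'>r$, there are polytopes $Q_0,\dots,Q_m$ such that

$$rU_i\subset Q_i\subset r'U_i\quad(i=0,\dots,m)\qquad\text{and}\qquad\inf\mathrm P(Q)=v(r).$$

Every optimal solution of this problem $\mathrm P(Q)$ is an optimal solution of $(\mathrm P_r)$.

**Proof** The function $v$ is definable. By Lemma 2.1, every $r$ outside a finite set $E$ has a neighborhood on which $v$ is identically $+\infty$, identically $-\infty$, or finite and continuous. In the first two cases, apply Lemma 3.2 after decreasing $r'$ so that $v(r')=v(r)$. It remains to treat the third case.

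For $s$ with $v(s)$ finite and for $\varepsilon>0$, Lemma 2.1(ii) gives a definable choice of a feasible point $x(s,\varepsilon)$ of $(\mathrm P_s)$ whose objective value is at most $v(s)+\varepsilon$. Put

$$a_0:=h_0(x(s,\varepsilon))-v(s)-\varepsilon,\qquad a_i:=h_i(x(s,\varepsilon))\ \ (i\ge1),\qquad b_i:=g_i(x(s,\varepsilon))\ \ (i\ge0).$$

Then $a_i+s\,\sigma_{U_i}(b_i)\le0$ for all $i$, and in particular $a_i\le0$. Define $y_i(s,\varepsilon):=-b_i/a_i$ if $a_i<0$, and $y_i(s,\varepsilon):=0$ if $a_i=0$. In both cases,

$$\sigma_{U_i}(y_i(s,\varepsilon))\le1/s.\tag{3.1}$$

Fix finitely many generators $u^{ij}\in U_i$ of $\operatorname{cone}U_i$. The limits

$$\omega_{ij}(s):=\lim_{\varepsilon\downarrow0}\langle u^{ij},y_i(s,\varepsilon)\rangle\in[-\infty,1/s]$$

exist and are definable in $s$. Enlarge $E$ by finitely many points so that, near each $r\notin E$ with $v(r)$ finite, every $\omega_{ij}$ is either identically $-\infty$ or finite and $C^1$.

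Fix such an $r$. Take $r_k>r$ with $r_k\to r$, and put $\delta_k:=1-r/r_k$. Choose $\varepsilon_k\in(0,1/k)$ so small that $y_{ik}:=y_i(r_k,\varepsilon_k)$ satisfies, for all $i,j$,

$$\langle u^{ij},y_{ik}\rangle\le-k\ \text{ if }\omega_{ij}(r)=-\infty,\qquad|\langle u^{ij},y_{ik}\rangle-\omega_{ij}(r_k)|\le\delta_k\ \text{ otherwise}.$$

In the second case, $\langle u^{ij},y_{ik}\rangle=\omega_{ij}(r)+O(\delta_k)$, because $\omega_{ij}$ is $C^1$. By (3.1), $\sigma_{rU_i}(y_{ik})\le1-\delta_k$.

Apply Lemma 3.3 to $rU_0,\dots,rU_m$ in turn. We obtain polyhedra $R_i$ with $rU_i\subset R_i\subset\operatorname{cone}U_i$, and a common subsequence along which $\sigma_{R_i}(y_{ik})\le1$ for all $i$. At the parameters $(r_k,\varepsilon_k)$ of this subsequence,

$$a_i+\langle u,b_i\rangle\le0\qquad\text{for all }u\in R_i.$$

For $a_i<0$, this is the inequality just obtained. For $a_i=0$, it holds because $\sigma_{U_i}(b_i)=0$ and $R_i\subset\operatorname{cone}U_i$.

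Let $Q_i$ be the intersection of $R_i$ with the polytope given by Lemma 3.2. The points $x(r_k,\varepsilon_k)$ are feasible for P(Q), with objective values at most $v(r_k)+\varepsilon_k\to v(r)$. Hence $\inf\mathrm P(Q)\le v(r)$. The reverse inequality and the last assertion follow from $Q_i\supset rU_i$. □

**Corollary 3.1** Under the assumptions of Theorem 3.1, suppose that $\mathrm P(Q)$ has an optimal solution whenever the $Q_i$ are polytopes and its value is finite. Then only finitely many levels are exceptional. In particular, this is so if $h_1,\dots,h_m$ and $g_0,\dots,g_m$ are affine and one of the following holds:

(i) $\Omega$ is a finite union of polyhedra, on each of which $h_0$ is a polynomial of degree at most three;

(ii) $h_0$ is quadratic, and $\Omega$ is given by linear inequalities and one convex quadratic inequality.

**Proof** The first assertion follows from Theorem 3.1. In (i) and (ii), P(Q) amounts to minimizing $h_0(x)+t$ over $\Omega\times\mathbb R$ subject to finitely many linear inequalities. A finite value is attained by [3], applied to each polyhedron, and by [21], respectively. □

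The following example shows that definability cannot be omitted from Theorem 3.1.

*Example 3.1* Let $U$ be the unit disc. Minimize $N+s$ over $N\in\{0,1,2,\dots\}$, $t\ge1$ and $s\ge0$, subject to $u_1t+u_2\le Nt+s$ for all $u\in rU$. Let $r$ be a positive integer. Taking $N=r$ and $t\to\infty$ gives $v(r)\le r$.

Let $Q\supset rU$ be any polygon. The function $\sigma_Q(t,1)-rt$ is positive and piecewise affine on $[1,\infty)$, so it is at least some $\eta\in(0,1)$. A point that is feasible for $Q$ and has $N\le r$ satisfies $N+s\ge N+(r-N)t+\eta\ge r+\eta$. Points with $N>r$ have value at least $r+1$. So the reduction fails at every positive integer level.

# 4 Asymptotic properties of robust polynomial problems

For polynomial data we can dispense with the definability of the uncertainty sets, allow integer variables and count the exceptional levels. This section prepares these results.

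Let $X:=\mathbb Z^p\times\mathbb R^{n-p}$ with $0\le p\le n$. We say that polynomial data are *rational* if all $h_i$ and $g_i$ have rational coefficients and all cones $\operatorname{cone}U_i$ are rational. The sets $U_i$ themselves are subject to no arithmetic condition. Put

$$S_r:=\{x\in\mathbb R^n\mid f_i(x,u)\le0\ \ \forall u\in rU_i,\ i=1,\dots,m\}.$$

The proof of the next theorem adapts the constraint elimination of [5] and is a form of facial reduction [10].

**Theorem 4.1** Let the $U_i$ be admissible, and let $h_i,g_i$ be polynomial. Let $\bar r\in(0,\infty]$ be such that $f_i(\cdot,u)$ is convex for all $u\in rU_i$, $0<r<\bar r$ and $i=1,\dots,m$. Let $W\subset\mathbb R^n$ be a subspace. If $p\ge1$, assume that the data and $W$ are rational. Then $(S_r\cap X)+W$ is closed for all $r\in(0,\bar r)$, with at most $\dim W$ exceptions.

**Proof** *Step 1: Subsystems.* A *subsystem* is a family $V=(V_i)_{i\in I}$, where $I\subset\{1,\dots,m\}$ and each $V_i$ is an admissible set obtained by intersecting $U_i$ with a face of $\operatorname{cone}U_i$. Define $S_r(V)$ as $S_r$ was defined, using only the indices in $I$ and the sets $V_i$.

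Let $D(V)$ be the subspace of all $d$ such that $\partial_dh_i$ and $\partial_d\langle u,g_i\rangle$ are constant polynomials for all $i\in I$ and $u\in V_i$. Write these constants as $\alpha_i(d)$ and $\langle u,\beta_i(d)\rangle$, with $\beta_i(d)\in\operatorname{span}V_i$. The maps $\alpha_i$ and $\beta_i$ are linear, and

$$\max_{u\in rV_i}f_i(x+td,u)=h_i(x)+t\alpha_i(d)+r\sigma_{V_i}\big(g_i(x)+t\beta_i(d)\big).\tag{4.1}$$

Let $\Lambda(V)$ be the subspace of $W\cap D(V)$ on which all $\alpha_i$ and $\beta_i$ vanish. When $p\ge1$, both $D(V)$ and $\Lambda(V)$ are rational.

Call $e\in W\cap D(V)$ *$\rho$-receding* if $\alpha_i(e)+\rho\sigma_{V_i}(\beta_i(e))\le0$ for all $i\in I$. For such an $e$, define a subsystem $V/e$ as follows. Delete the index $i$ if $\alpha_i(e)<0$. Otherwise $\alpha_i(e)=\sigma_{V_i}(\beta_i(e))=0$, and we replace $V_i$ by $V_i':=V_i\cap\beta_i(e)^\perp$, which is admissible by Lemma 3.1(iii). The subsystem $V/e$ does not depend on $\rho$, and

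$$\Lambda(V/e)\supset\Lambda(V)+\mathbb Re.\tag{4.2}$$

*Step 2: If $e$ is $\rho$-receding and $0<r<\rho$, then*

$$(S_r(V/e)\cap X)+W=(S_r(V)\cap X)+W.\tag{4.3}$$

The inclusion $\supset$ is clear. For the converse, consider the subspace $D'$ of all $d\in W\cap D(V)$ with $\alpha_i(d)=0$ and $\beta_i(d)\perp V_i'$ for every retained index $i$. It contains $e$, and it is rational when $p\ge1$.

For a deleted index, $\alpha_i(e)+r\sigma_{V_i}(\beta_i(e))\le(1-r/\rho)\alpha_i(e)<0$. For a retained index, $\langle u,\beta_i(e)\rangle<0$ for every generator $u$ of $\operatorname{cone}V_i$ outside $\operatorname{cone}V_i'$. These finitely many strict inequalities persist for $d\in D'$ near $e$. Fix such a $d$, rational if $p\ge1$. For each retained index we then have $\sigma_{V_i}(\beta_i(d))=0$ and $V_i\cap\beta_i(d)^\perp=V_i'$.

Let $x\in S_r(V/e)\cap X$, and let $t\to\infty$. For a deleted index, (4.1) tends to $-\infty$. For a retained index, Lemma 3.1(iii) shows that (4.1) eventually equals $h_i(x)+r\sigma_{V_i'}(g_i(x))\le0$. So $x+td\in S_r(V)$ for all large $t$. Choosing such a $t$ with $td\in X$ proves (4.3).

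*Step 3: The excluded levels.* A *$\rho$-chain* is a finite sequence of subsystems that starts at $(U_i)_{i=1}^m$ and in which each step has the form $V\mapsto V/e$ with $e$ $\rho$-receding for $V$. Let $\lambda(\rho)$ be the largest value of $\dim\Lambda(V)$ at the end of a $\rho$-chain. A $\rho$-chain is an $r$-chain for $r<\rho$. Hence $\lambda$ is nonincreasing, with values in $\{0,\dots,\dim W\}$. With at most $\dim W$ exceptions, each $r\in(0,\bar r)$ therefore admits $\rho\in(r,\bar r)$ with $\lambda(\rho)=\lambda(r)$.

Fix such $r$ and $\rho$, and a $\rho$-chain ending at a subsystem $V$ with $\dim\Lambda(V)=\lambda(r)$. By (4.3), it suffices to show that $(S_r(V)\cap X)+W$ is closed. We may assume that the closed convex set $S_r(V)$ is nonempty. By Lemma 2.3, every $e\in W\cap\operatorname{rec}S_r(V)$ is $r$-receding. So $V/e$ ends an $r$-chain, and (4.2) forces $e\in\Lambda(V)$.

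Now let $x_k+w_k\to\bar x$, where $x_k\in S_r(V)\cap X$ and $w_k\in W$. The set $S_r(V)\cap X$ is invariant under translations by $\Lambda(V)\cap X$, which contains a full lattice of $\Lambda(V)$. We may thus assume that the projections of the $x_k$ onto $\Lambda(V)$ are bounded. If $\|x_k\|\to\infty$ along a subsequence, a limit point of $x_k/\|x_k\|$ is a unit vector in $W\cap\operatorname{rec}S_r(V)\cap\Lambda(V)^\perp$, which is impossible. So $\{x_k\}$ has a limit point $x\in S_r(V)\cap X$, and $\bar x\in x+W$. □

We turn to nonconvex objectives. The next lemma shows that minimizing sequences of a cubic approach affine subspaces on which the cubic is constant. Moving back along recession directions is the classical device in this subject [3, 20].

**Lemma 4.1** Let $f$ be a polynomial of degree at most three that is bounded below on a polyhedron $P$. Let $x_k\in P$ and $\limsup f(x_k)\le c<\infty$. Then there are $\bar x\in P$ and $d^1,\dots,d^l\in\operatorname{rec}P$, $l\ge0$, such that, with $L:=\operatorname{span}\{d^1,\dots,d^l\}$:

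(i) $f$ is constant on $\bar x+L$, and $f(\bar x)\le c$;

(ii) $\operatorname{dist}(x_k,\bar x+L)\to0$ along a subsequence.

**Proof** *Step 1: For each $d\in\operatorname{rec}P$ there is $C>0$ such that, for all $y\in P$, the function $t\mapsto f(y+td)$ is nondecreasing for $t\ge C(1+\|y\|)$.* Write

$$f(y+td)=f(y)+b(y,d)\,t+a(y,d)\,t^2+\gamma(d)\,t^3.\tag{4.4}$$

Here $a$ and $b$ have degrees at most one and two in $y$, respectively, and $\gamma(d)\ge0$. If $\gamma(d)>0$, the claim follows by differentiating (4.4).

Suppose that $\gamma(d)=0$. Adding a constant, assume that $f\ge0$ on $P$. The cubic form $\Phi(x,s):=s^3f(x/s)$ is nonnegative on the polyhedral cone $\hat P:=\operatorname{cl}\operatorname{cone}(P\times\{1\})$. We have

$$\Phi(z+t(d,0))=\Phi(z)+B(z)t+A(z)t^2,$$

where $A$ is linear and $B$ is a quadratic form. Hence $A\ge0$ on $\hat P$, and $B\ge0$ on the cone $\hat P_0:=\hat P\cap\ker A$.

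Let $z'$ be the projection of $z\in\hat P$ onto $\hat P_0$. Then $\|z'\|\le\|z\|$, and $\|z-z'\|\le\kappa A(z)$ by Lemma 2.4(i). So there are constants $C_1,C_2$ with

$$B(z)\ge B(z')-C_1\|z\|\,\|z-z'\|\ge-C_2\|z\|A(z).$$

The derivative $B(z)+2tA(z)$ is therefore nonnegative for $t\ge C_2\|z\|/2$. Taking $z=(y,1)$ proves the claim.

*Step 2: Along a subsequence,*

$$x_k=y_k+\sum_{j=1}^lt_{jk}d^j,\qquad y_k\in P,\quad y_k\to\bar x,\quad d^j\in\operatorname{rec}P,\quad\frac{t_{jk}}{t_{j+1,k}}\to\infty\ \ (1\le j\le l),\tag{4.5}$$

*where all $t_{jk}>0$ and $t_{l+1,k}:=1$.* Indeed, write $x_k=p_k+M\mu_k$, where $p_k$ lies in a fixed polytope in $P$, the columns of $M$ generate $\operatorname{rec}P$, and $\mu_k\ge0$.

If $\{\mu_k\}$ is unbounded, assume that $\|\mu_k\|\to\infty$ and $\mu_k/\|\mu_k\|\to\nu$. Put $d^1:=M\nu$ and $t_{1k}:=\max\{t\mid\mu_k-t\nu\ge0\}$. Then $t_{1k}/\|\mu_k\|\to1$. The remainder $\mu_k-t_{1k}\nu$ is nonnegative and of order $o(t_{1k})$. Along a subsequence, it has one more identically zero coordinate than $\mu_k$. We repeat this until the remainder is bounded, and then pass to a convergent subsequence. This gives (4.5), and hence (ii).

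*Step 3: Every sequence of the form (4.5) with $\limsup f(x_k)\le c$ satisfies (i).* We use induction on $l$, the case $l=0$ being clear. For $l\ge1$, the points $z_k:=x_k-t_{1k}d^1$ lie in $P$, and $1+\|z_k\|=O(t_{2k})$. By Step 1, there is $\theta_0>0$ such that, for each $\theta\ge\theta_0$,

$$f(z_k+\theta t_{2k}d^1)\le f(x_k)\qquad\text{for all large }k.$$

If $l=1$, we obtain $f(\bar x+\theta d^1)\le c$ for $\theta\ge\theta_0$. A polynomial that is bounded on a half-line is constant, so (i) holds.

If $l\ge2$, the points $z_k+\theta t_{2k}d^1$ have the form (4.5) with the $l-1$ directions $\theta d^1+d^2,d^3,\dots,d^l$. By induction, $f(\bar x)\le c$, and $f(\bar x+\sum_js_jd^j)=f(\bar x)$ whenever $s_2>0$ and $s_1>\theta_0s_2$. This polynomial identity holds on a nonempty open subset of $\mathbb R^l$, so it holds everywhere. □

The subspace $L$ depends on the sequence. The following lemma will allow us to enlarge it to a member of a fixed finite family. The observation about double roots is related to the convexity of the set of local minimizers of a cubic [2].

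**Lemma 4.2** Let $H$ be a nonempty relatively open convex set, and let $G$ be a relatively open convex cone. Let $f$ be a polynomial of degree at most three that is bounded below on $x+\mathbb R_+d$ for all $x\in H$ and $d\in G$. Then there is a subspace $W(G,H)$ with the following property. If $x\in H$, $d\in G$ and $f$ is constant on $x+\mathbb Rd$, then $d\in W(G,H)$ and $f$ is constant on $x+W(G,H)$.

**Proof** Let $q$ be a polynomial of degree at most three that is nonnegative on a relatively open convex set $D$, and let $Z$ be its zero set in $D$. Two distinct points of $Z$ are double roots of $q$ on the line joining them, so $q$ vanishes on that line. Hence $Z$ is convex and $Z=D\cap\operatorname{aff}Z$. In particular, $Z$ is relatively open. If $q$ is affine, then $Z=\emptyset$ or $Z=D$.

We apply this to the coefficients in (4.4). Since $\gamma\ge0$ on $G$, the cone $G_1:=\{d\in G\mid\gamma(d)=0\}$ is convex and relatively open. We have $a\ge0$ on $H\times G_1$, and $a$ is affine in its first argument. So the cone $G_2:=\{d\in G_1\mid a(x,d)=0\}$ does not depend on $x\in H$. It is convex and relatively open, because $a(x,\cdot)$ is a quadratic form. Put $W(G,H):=\operatorname{span}G_2$.

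Suppose that $x\in H$, $d\in G$ and $f$ is constant on $x+\mathbb Rd$. Then $d\in G_2$. The linear function $b(x,\cdot)$ is nonnegative on $G_2$ and vanishes at $d$, so it vanishes on $G_2$. Thus $f$ is constant on $x+G_2$, and hence on its affine hull $x+W(G,H)$. □

# 5 Solution existence for robust polynomial problems

In this section, $\Omega=X=\mathbb Z^p\times\mathbb R^{n-p}$ and all $h_i,g_i$ are polynomial. For admissible sets, let $\nu_i$ be the number of faces of $\operatorname{cone}U_i$, and put $\nu:=\prod_{i=0}^m(1+\nu_i)$. If $0\in\operatorname{ri}U_i$ for all $i$, then $\nu=2^{m+1}$, whatever the shapes of the sets.

**Theorem 5.1** Let $U_0,\dots,U_m$ be admissible.

(i) Suppose that $p=0$, $\deg h_0\le3$, and $h_1,\dots,h_m,g_0,\dots,g_m$ are affine. Then at most $1+(n+1)\nu^2$ levels are exceptional.

(ii) Suppose that the data are rational, $\deg h_0\le2$, and $h_1,\dots,h_m,g_0,\dots,g_m$ are affine. Then, for any $p$, at most $1+(n+1)\nu$ levels are exceptional.

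(iii) Suppose that $f_i(\cdot,u)$ is convex for all $u\in rU_i$, $0<r<\bar r$ and $i=0,\dots,m$. If $p\ge1$, suppose also that the data are rational. Then at most $n$ levels in $(0,\bar r)$ are exceptional.

**Proof** For (iii), add a continuous variable $t$ and the robust constraint $f_0(x,u)-t\le0$. Apply Theorem 4.1 with $W=\mathbb R^n\times\{0\}$. Apart from at most $n$ levels, the set of feasible values of $t$ is closed. It then contains $v(r)$ whenever $v(r)$ is finite.

We prove (i) and (ii) together. Add a continuous variable $t$ and the robust constraint $\langle u,g_0(x)\rangle-t\le0$, and put $z=(x,t)$. The problem becomes the minimization of $f(z):=h_0(x)+t$ over $S_r\cap X$, where now $X=\mathbb Z^p\times\mathbb R^{n+1-p}$ and

$$S_r=\{z\mid a_i(z)+r\sigma_{U_i}(b_i(z))\le0,\ i=0,\dots,m\}$$

with affine maps $a_i,b_i$. Define $K_r$ in the same way, using the linear parts of $a_i$ and $b_i$. Then $S_r+K_r\subset S_r$.

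Put $r_*:=\inf\{r>0\mid v(r)>-\infty\}$. We may assume that $r_*<\infty$. No level below $r_*$ is exceptional, and $v(r)>-\infty$ for $r>r_*$.

*Step 1: A partition that does not depend on the level.* Let $S:=\bigcup_{r>r_*}S_r$ and $K:=\bigcup_{r>r_*}K_r$. We have

$$\bigcup_{r>r_*}\{(a,y)\mid a+r\sigma_{U_i}(y)\le0\}=\{(a,y)\mid a+r_*\sigma_{U_i}(y)<0\}\ \cup\ \big(\{0\}\times(\operatorname{cone}U_i)^\circ\big).$$

The first set on the right is an open convex cone. The second is the union of the relative interiors of its $\nu_i$ faces. Choose one of these $1+\nu_i$ sets for each $i$, and intersect the preimages. This partitions $S$ into at most $\nu$ nonempty relatively open convex sets $H$. It also partitions $K$ into at most $\nu$ nonempty relatively open convex cones $G$. With rational data, each $G$ is open in a rational subspace.

If $z\in S$ and $d\in K$, the ray $z+\mathbb R_+d$ lies in $S_r$ for some $r>r_*$. Hence

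$$f\text{ is bounded below on }(z+\mathbb R_+d)\cap X.\tag{5.1}$$

In case (i), let $\mathcal W$ be the family of the subspaces $W(G,H)$ given by Lemma 4.2. In case (ii), write $f(z+d)=f(z)+\langle\nabla f(z),d\rangle+q(d)$. Let $W_G$ be the kernel of the symmetric bilinear form of $q$ on $\operatorname{span}G$, and let $\mathcal W$ be the family of these rational subspaces.

By Theorem 4.1, apart from at most $(n+1)|\mathcal W|$ levels, the sets $(S_r\cap X)+W$ are closed for all $W\in\mathcal W$. Fix a level $r>r_*$ at which they are all closed and $v(r)$ is finite. It suffices to show that $v(r)$ is attained.

*Step 2: An enclosing polyhedron.* Choose $r_0\in(r_*,r)$. Lemma 3.2 gives polytopes $Q_i$ with $r_0U_i\subset Q_i\subset rU_i$, rational in case (ii). The robust constraints for the sets $Q_i$ define a polyhedron $P_0$ with

$$S_r\subset P_0\subset S_{r_0},\qquad\operatorname{rec}P_0\subset K_{r_0}.$$

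Put $P:=\operatorname{conv}(P_0\cap X)$. This is $P_0$ if $p=0$, and otherwise it is a polyhedron with the same recession cone, by Lemma 2.4(iii). We claim that:

(a) $f$ is bounded below on $P$;

(b) if $z\in P$, $d\in\operatorname{rec}P$ and $f$ is constant on $z+\mathbb Rd$, then there is $W\in\mathcal W$ such that $d\in W$ and $f$ is constant on $z+W$.

In case (i), (a) follows from $v(r_0)>-\infty$, and (b) follows from Lemma 4.2.

Consider case (ii), and fix a cone $G$. Its rational points are dense in it, so (5.1) gives $q\ge0$ on $G$. A zero of $q$ in $G$ is a local minimizer of $q$ on $\operatorname{span}G$. Hence the zero set of $q$ in $G$ is $G\cap W_G$, which is open in the rational subspace $W_G$. Applying (5.1) to its rational points gives

$$\langle\nabla f(z),d\rangle\ge0\qquad\text{for all }z\in P_0\cap X\text{ and }d\in G\cap W_G.\tag{5.2}$$

Since $\nabla f$ is affine, (5.2) holds for all $z\in P$. Thus $f$ is bounded below on every ray in $P$, and (a) follows from Lemma 2.4(ii).

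For (b), let $G$ contain $d$. Then $q(d)=0$, so $d\in G\cap W_G$. The linear function in (5.2) is nonnegative on $G\cap W_G$ and vanishes at $d$, so it vanishes on $W_G$. Since $q$ also vanishes on $W_G$, $f$ is constant on $z+W_G$.

*Step 3: Attainment.* Let $z_k\in S_r\cap X\subset P$ be a minimizing sequence. By (a), Lemma 4.1 applies with $c=v(r)$. It gives $\bar z\in P$, directions $d^1,\dots,d^l\in\operatorname{rec}P$ and their span $L$.

By (b), the cone generated by the $d^j$ is covered by those $W\in\mathcal W$ for which $f$ is constant on $\bar z+W$. This cone has nonempty interior in $L$, and $\mathcal W$ is finite. So one such $W$ contains $L$.

It follows that $\operatorname{dist}(z_k,\bar z+W)\to0$ along a subsequence. Thus $\bar z$ lies in the closure of $(S_r\cap X)+W$, which is closed. Hence $\bar z+W$ contains a point $z^*\in S_r\cap X$, and $f(z^*)=f(\bar z)\le v(r)$. □

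The next theorem shows that admissibility is the exact condition on the uncertainty set.

**Theorem 5.2** Let $U\ni0$ be compact and convex. Consider all problems with $p=0$, with the degrees prescribed in Theorem 5.1(i), and with $U_i\in\{U,\{0\}\}$ for each $i$.

(i) Every such problem has only finitely many exceptional levels if and only if $U$ is admissible. If $U$ is not admissible, there is an unconstrained robust linear problem for which every level is exceptional.

(ii) No such problem has an exceptional level if and only if $U$ is a polytope.

**Proof** (i) Sufficiency is Theorem 5.1(i). If $U$ is not admissible, let $g_0$ be an affine parametrization of an affine subspace on which $\sigma_U$ does not attain its infimum. Put $h_0:=0$ and $m:=0$. The robust objective $r\sigma_U(g_0(x))$ is nonnegative, and it has no minimizer for any $r>0$.

(ii) Sufficiency follows from [3]. If $U$ is not a polytope, the epigraph of $\sigma_U$ is a non-polyhedral closed convex cone. Parametrize the affine subspace given by Lemma 2.2 as $x\mapsto(g_0(x),-h_0(x))$. Then $h_0+\sigma_U\circ g_0$ is positive and has infimum zero. So the level $1$ is exceptional. □

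*Remark 5.1* The problem constructed in part (i) also shows that admissibility cannot be omitted from Theorem 3.1. For that problem, each P(Q) with polytopal $Q$ is a linear program, which attains its value when that value is finite.

The following example shows that the bound in Theorem 5.1(iii) is attained.

*Example 5.1* With unit discs as uncertainty sets, consider the robust linear program in the $n$ variables $x_1,\dots,x_{n-1},t$ given by

$$\min\ t+r\sqrt{t^2+1}\quad\text{subject to}\quad nj-(j+1)x_j+r\sqrt{x_j^2+1}\le t,\quad j=1,\dots,n-1.$$

For $c>0$, the infimum of $r\sqrt{x^2+1}-cx$ is $-\infty$ if $r<c$. It is $0$ and unattained if $r=c$, and it is $\sqrt{r^2-c^2}$ and attained if $r>c$.

For $r=1$, every $t$ is feasible, and the infimum $0$ is not attained. For $r=j+1$ with $1\le j\le n-1$, the feasible values of $t$ form the interval $(nj,\infty)$, on which the objective is increasing. So the levels $1,\dots,n$ are all exceptional.

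For nonconvex objectives, no polynomial bound is possible.

*Example 5.2* Let $w_1,\dots,w_l$ be positive integers, and let $U$ be the unit disc. Minimize the quadratic function

$$s+\sum_{j=1}^lw_j\big[y_j+x_j(1-y_j)+(t-x_j)y_j\big]$$

subject to $t\ge1$, $s\ge0$, $0\le x_j\le t$, $0\le y_j\le1$, and the single uncertain constraint

$$u_1t+u_2\le s+\sum_{j=1}^lw_jx_j\qquad\forall u\in rU.$$

The objective is affine in $y$, so it suffices to consider $y\in\{0,1\}^l$. The bracket then equals $y_j+|x_j-ty_j|$. Put $N:=\sum_jw_jy_j$. For fixed $y$ and $t$, the minimum over $(x,s)$ is attained with $x=ty$, and it equals

$$\varphi_N(t)=N+\max\{0,\ r\sqrt{t^2+1}-Nt\}.$$

If $N\ne r$, then $\varphi_N$ attains its minimum on $[1,\infty)$, and this minimum exceeds $r$. If $N=r$, its infimum is $r$ and is not attained. Hence *a level $r>0$ is exceptional if and only if it is a subset sum of $w_1,\dots,w_l$.*

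The choice $w_j=2^{j-1}$ gives $2^l-1$ exceptional levels with $2l+2$ variables. The example also reduces SUBSET SUM to the question of whether a prescribed level is exceptional, so this question is NP-hard.

For $l=1$, $w_1=2$ and $\sqrt2<r<2$, the solution set is nonempty and unbounded. Thus Theorem 5.1 covers problems to which the sufficient conditions of [18, Theorem 5.1] do not apply.

The last example concerns the assumptions on the form of the data.

*Example 5.3* Let $U=[-1,1]$, and consider the unconstrained problems with the uncertain objectives

$$x_1^2+(x_1x_2-1)^2,\qquad x_1^2+u(x_1x_2-1),\qquad2u-u^2x_1.$$

In each case, and for every $r>0$, the robust objective is positive and has infimum zero. So Theorem 5.1(i) does not extend to quartic $h_0$, to quadratic $g_0$, or to quadratic dependence on the uncertain parameter.

# 6 Conclusions

For affine uncertainty with admissible sets and definable data, we have shown that a robust problem has the same value as a more conservative problem with finitely many scenarios, at all but finitely many levels. For arbitrary admissible sets, we have obtained Frank–Wolfe theorems with explicit bounds on the number of exceptional levels. They cover cubic programs and rational mixed-integer quadratic programs with affine constraints and affine uncertain terms, as well as convex polynomial programs. Within these classes, and outside a finite set of levels, feasibility and boundedness from below are the only conditions that need to be verified. The class of admissible sets cannot be enlarged, and recognizing an exceptional level is NP-hard already for quadratic programs.

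Two questions remain open. The first is whether the polytopes in Theorem 3.1 can be computed efficiently for useful classes of problems. The second is whether Theorem 5.1(i) has an analogue for Pareto solutions of nonconvex robust vector problems.
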